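# A Short Proof of the Franklin–Lorenz Estimates for Sinkhorn's Iteration

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An elementary proof is given of the theorem of Franklin and Lorenz on the geometric convergence of Sinkhorn's iteration, for a positive matrix and positive row and column sums with equal totals. The constants are unchanged, and neither Birkhoff's contraction theorem nor Sinkhorn's convergence theorem is assumed. The contraction follows from the inequality of the arithmetic and geometric means and the power series of $\cosh$. A geometric series then gives both the existence of the limit and the error estimates.

## 1. INTRODUCTION

R. Sinkhorn [11] showed that a positive matrix can be scaled to positive row and column sums with equal totals by normalizing its rows and columns in turn. The main result of J. Franklin and J. Lorenz [8, Theorem 4] is that the convergence is geometric, with an explicit ratio and computable error bounds. Their proof quotes G. Birkhoff's theorem [1] on the contraction of Hilbert's projective metric, and most of the difficulty lies there.

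Birkhoff's theorem has many proofs; see, for example, [2, 3, 7]. The shortest ones known to us follow one of four routes:

- Compare two metrics on an interval infinitesimally, optimize, and integrate. This is Birkhoff's argument; see the account in [6].
- Reduce to $2\times2$ matrices and solve an extremal problem, as in [7, 9].
- Differentiate $z\mapsto\log(Ae^z)$, bound the total variation distance between rows of the Jacobian, and integrate, as in [10, Theorem 9.17].
- Start from an inequality for four points on a line, minimize a rational function, convert the result to an inequality for $\tanh$, and use concavity. This is the proof of L. Dubois [5, Theorem 2.3], followed by S. N. Cohen and E. Fausti [4, Theorem 2.6].

The last route is the closest to ours, and we start from the same classical four-point inequality. Our observation is that, when it is multiplied out, its terms fall into three pairs with the same geometric mean. The contraction can then be read off in one line. No derivative, integral, extremal problem, reduction of dimension, or distinction of cases is needed. We have not seen this step elsewhere, and it is the part of the proof that we claim as new.

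Section 2 contains this argument. In Section 3 we deduce the theorem, including the existence and uniqueness of the limit. The idea of contracting the successive corrections and summing them is due to Franklin and Lorenz. We treat row and column steps as one sequence and multiply the corrections together, so that no complete metric space is required. The multidimensional theorems of Bapat and Raghavan, which are also discussed in [8], are not considered here.

## 2. ROW SCALING AND COLUMN SUMS

NOTATION. Products, quotients, and logarithms of vectors are taken componentwise, and $e=(1,\dots,1)^T$. The *spread* of a positive vector $x$ is

$$\delta(x)=\log\frac{\max_i x_i}{\min_i x_i}.$$

It is continuous, vanishes only on constant vectors, and satisfies $\delta(1/x)=\delta(x)$ and $\delta(xx')\le\delta(x)+\delta(x')$. Hilbert's projective metric is $d(x,x')=\delta(x/x')$.

For a positive matrix $B=(b_{ij})$ put

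$$\vartheta(B)=\max_{i,j,k,l}\frac{b_{ik}b_{jl}}{b_{il}b_{jk}}\ \ge 1,\qquad \kappa(B)=\frac{\sqrt{\vartheta(B)}-1}{\sqrt{\vartheta(B)}+1}\ <1. \tag{2.1}$$

These numbers do not change when $B$ is transposed or when its rows and columns are multiplied by positive factors.

The following lemma is Birkhoff's inequality in the form that we need.

**LEMMA.** *If the rows of a positive matrix $B$ are multiplied by the components of a positive vector $x$, then its column sums are multiplied by the components of a vector $z$ with*

$$\min_i x_i\le z_j\le\max_i x_i\quad\text{for all } j,\qquad\qquad \delta(z)\le\kappa(B)\,\delta(x).$$

*The same holds with rows and columns interchanged.*

*Proof.* Scaling the columns changes neither $z$ nor $\vartheta=\vartheta(B)$, so we may take all column sums to be $1$. Then $z_j=\sum_i b_{ij}x_i$ is a weighted mean of the $x_i$, which proves the first assertion.

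Let $\alpha,\beta$ be the least and greatest components of $x$, and let $v=z_l$, $u=z_k$ be those of $z$. Put $\rho=\log(\beta/\alpha)$ and $\sigma=\log(u/v)$, so that $0\le\sigma\le\rho$.

Multiply $b_{ik}b_{jl}\le\vartheta\, b_{il}b_{jk}$ by $(x_i-\alpha)(\beta-x_j)\ge0$ and sum over $i$ and $j$. This gives

$$(u-\alpha)(\beta-v)\le\vartheta\,(v-\alpha)(\beta-u), \tag{2.2}$$

that is,

$$\beta u+\alpha v\ \le\ \vartheta\,(\beta v+\alpha u)-(\vartheta-1)(uv+\alpha\beta).$$

Each of the three pairs of terms has geometric mean $g=\sqrt{\alpha\beta uv}$. Divide by $2g$ and use $uv+\alpha\beta\ge2g$ to get the first inequality in

$$\cosh\frac{\rho+\sigma}{2}\ \le\ \vartheta\cosh\frac{\rho-\sigma}{2}-(\vartheta-1)\ \le\ \cosh\Bigl(\sqrt\vartheta\;\frac{\rho-\sigma}{2}\Bigr). \tag{2.3}$$

The second holds term by term in the power series, because both constant terms are $1$ and $\vartheta\le\vartheta^\nu$ for $\nu\ge1$.

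Hence $\rho+\sigma\le\sqrt\vartheta\,(\rho-\sigma)$, which is $\sigma\le\kappa(B)\rho$. The last assertion follows by transposition. ∎

NOTE. Inequality (2.2) appears as (2.13) in [5]. The first inequality in (2.3) is equivalent to the bound that Dubois derives from it by minimization.

## 3. CONVERGENCE OF SINKHORN'S ITERATION

### The Iteration

Let $A$ be a positive $m\times n$ matrix, and let $p\in\mathbf R^m$ and $q\in\mathbf R^n$ be positive vectors with $\sum p_i=\sum q_j$. Put $A_0=A$, and for $k\ge0$ define

$$r^{(k)}=A_ke,\qquad A_k'=\operatorname{diag}\bigl(p/r^{(k)}\bigr)\,A_k,$$

$$c^{(k)}=(A_k')^Te,\qquad A_{k+1}=A_k'\operatorname{diag}\bigl(q/c^{(k)}\bigr).$$

Thus $A_k'$ has row sums $p$, and $A_{k+1}$ has column sums $q$.

For positive matrices we write $B\sim B'$ if $B=\operatorname{diag}(x)\,B'\operatorname{diag}(y)$ for some positive $x,y$. In that case we set, as in [8],

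$$\Delta(B,B')=\delta(x)+\delta(y).$$

The vectors $x,y$ are determined up to scalar factors, so $\Delta$ is well defined. It is also symmetric.

### Main Result

**THEOREM (Franklin and Lorenz).** *Let $A,p,q$ be as above, with $A^Te=q$, and let $\gamma=\kappa(A)^2$. Exactly one matrix $\hat B\sim A$ has row sums $p$ and column sums $q$. Both $A_k$ and $A_k'$ converge to $\hat B$, and for all $k\ge0$*

$$\Delta(A_k,\hat B)\le\frac{d(r^{(k)},p)+d(c^{(k)},q)}{1-\gamma}\le\frac{\gamma^k}{1-\gamma}\bigl\{d(r^{(0)},p)+d(c^{(0)},q)\bigr\}, \tag{3.1}$$

$$\Delta(A_k',\hat B)\le\frac{d(r^{(k+1)},p)+d(c^{(k)},q)}{1-\gamma}\le\frac{\gamma^k}{1-\gamma}\bigl\{d(r^{(1)},p)+d(c^{(0)},q)\bigr\}. \tag{3.2}$$

*Proof.* Write $B_0,B_1,B_2,\dots$ for $A_0,A_0',A_1,\dots$. All these matrices have the same $\kappa=\kappa(A)$. Put

$$f_{2k}=p/r^{(k)},\qquad f_{2k+1}=q/c^{(k)},\qquad \rho_h=\delta(f_h).$$

Then $\rho_{2k}=d(r^{(k)},p)$ and $\rho_{2k+1}=d(c^{(k)},q)$. We pass from $B_h$ to $B_{h+1}$ by multiplying the rows ($h$ even) or the columns ($h$ odd) by $f_h$.

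*Contraction.* The step $f_{2k}$ changes the column sums from $q$ to $c^{(k)}$, and the step $f_{2k+1}$ changes the row sums from $p$ to $r^{(k+1)}$. In both cases the step $f_h$ multiplies these sums by $1/f_{h+1}$. The lemma gives

$$\rho_{h+1}\le\kappa\rho_h,\qquad\text{hence}\qquad\rho_{h+2}\le\gamma\rho_h. \tag{3.3}$$

*Existence.* Each $f_h$ is a quotient of two positive vectors with the same total, so $1$ lies between its least and greatest components. Every component of $\log f_h$ therefore has modulus at most $\rho_h$, and $\sum\rho_h<\infty$ by (3.3). Thus the products $x=f_0f_2f_4\cdots$ and $y=f_1f_3f_5\cdots$ converge to positive vectors, and

$$B_h\to\hat B=\operatorname{diag}(x)\,A\operatorname{diag}(y).$$

This matrix has column sums $q$ as the limit of the $A_k$, and row sums $p$ as the limit of the $A_k'$.

*Estimates.* We obtain $\hat B$ from $B_h$ by applying all the remaining factors $f_h,f_{h+1},\dots$. Since $\delta$ is subadditive and continuous, (3.3) gives

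$$\Delta(B_h,\hat B)\le\rho_h+\rho_{h+1}+\rho_{h+2}+\cdots\le\frac{\rho_h+\rho_{h+1}}{1-\gamma}.$$

For $h=2k$ and $h=2k+1$ these are the first inequalities in (3.1) and (3.2). The second inequalities follow from $\rho_{h+2k}\le\gamma^k\rho_h$ with $h=0,1,2$.

*Uniqueness.* Suppose that $\operatorname{diag}(\xi)\,\hat B\operatorname{diag}(\eta)$, with $\xi,\eta$ positive, also has row sums $p$ and column sums $q$. Then multiplying the rows of $\hat B$ by $\xi$ multiplies its column sums by $1/\eta$, so $\delta(\eta)\le\kappa\,\delta(\xi)$. Likewise $\delta(\xi)\le\kappa\,\delta(\eta)$. As $\kappa<1$, both vectors are constant. The matrix is then a multiple of $\hat B$ with the same row sums, so it equals $\hat B$. ∎

The proof is complete. The two remaining subsections are supplements to it.

### Error Bounds

The same products bound the error in each entry.

**COROLLARY.** *Under the hypotheses of the theorem, the entries $a_{ij}^{(k)}$ of $A_k$ satisfy*

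$$\Bigl|\log\frac{\hat b_{ij}}{a^{(k)}_{ij}}\Bigr|\le\frac{d(r^{(k)},p)}{1-\gamma}. \tag{3.4}$$

*Proof.* The quotient on the left is $\prod_{l\ge k}(f_{2l})_i\,(f_{2l+1})_j$. By the lemma, $1/(f_{2l+1})_j$ lies between the least and greatest components of $f_{2l}$. So the logarithm of the $l$th factor has modulus at most $\rho_{2l}\le\gamma^{l-k}\rho_{2k}$. Sum over $l$. ∎

The bound (3.12) of [8] has the additional term $d(c^{(k)},q)$ in the numerator, although (3.4) can also be extracted from the proofs given there.

EXAMPLE. In Example 1 of [8],

$$p=q=\tfrac13e,\qquad A=\frac1{30}\begin{pmatrix}1&3&8\\1&4&1\\8&3&1\end{pmatrix},\qquad\gamma=\frac{49}{81}.$$

Here $d(r^{(0)},p)=\log2$. By (3.4), corresponding entries of $A$ and $\hat B$ agree within a factor $2^{81/32}\approx5.78$. The bound reported in [8] is about $10.64$, and the true factor is $2$.

### The Contraction Ratio

Franklin and Lorenz define $\kappa(A)$ as the contraction ratio

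$$K=\sup\Bigl\{\frac{d(Ay,Ay')}{d(y,y')}:\ y,y'>0,\ d(y,y')\neq0\Bigr\},$$

and quote from Birkhoff that it is given by (2.1). For completeness we check that $K=\kappa(A)$ whenever $n\ge2$, so that our $\gamma$ is exactly theirs.

The lemma, applied to $B=\operatorname{diag}(y')A^T$ and $x=y/y'$, has $z=Ay/Ay'$. Hence $K\le\kappa(A)$.

The reverse inequality comes from the usual test vectors; compare [9]. We may assume $t=\sqrt{\vartheta(A)}>1$. Take $i,j,k,l$ attaining the maximum that defines $\vartheta(A)$; then $k\ne l$. Choose $y'_k,y'_l>0$ with $a_{ik}y'_k=t\,a_{il}y'_l$. It follows that $a_{jl}y'_l=t\,a_{jk}y'_k$. Let the other components of $y'$ be $\epsilon>0$, and obtain $y$ from $y'$ by multiplying the $k$th component by $\lambda>1$.

Then $d(y,y')=\log\lambda$. As $\epsilon\to0$, the $i$th and $j$th components of $Ay/Ay'$ tend to $(t\lambda+1)/(t+1)$ and $(\lambda+t)/(t+1)$. Therefore

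$$K\ \ge\ \frac1{\log\lambda}\,\log\frac{t\lambda+1}{\lambda+t}\ =\ \frac1{\log\lambda}\,\log\Bigl(1+\frac{(t-1)(\lambda-1)}{\lambda+t}\Bigr).$$

As $\lambda\to1$, the right side tends to $(t-1)/(t+1)=\kappa(A)$.
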